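# Sparse Finite Gabor Frames by Counting Roots

Claude

*Autonomous unpublished manuscript*

***Abstract*—Pfander and Walnut proved that if $L$ is prime and $N\le L$, then any $N$ time-frequency shifts of a generic window in $\mathbf C^L$ supported on $\{0,\dots,N-1\}$ are linearly independent. We give a short, self-contained proof that works for every $L$. It replaces determinant expansions and Chebotarëv's theorem by the fact that a polynomial has no more roots than its degree. The argument also shows that the window with entries $2^{j^2}$, $0\le j<N$, has the stated property. We deduce that a single sparse delta train identifies each operator Paley-Wiener space whose spreading support obeys fixed bounds on its area, extent and boundary.**

## I. Introduction

### A. Operator Sampling

Operator sampling asks whether a time-varying channel can be recovered from its response to one train of impulses. The channel is modeled by a Hilbert-Schmidt operator
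$$Hf(x)=\iint \eta_H(t,\nu)\,e^{2\pi i\nu(x-t)}f(x-t)\,d\nu\,dt$$
on $L^2(\mathbf R)$, with *spreading function* $\eta_H$ and norm $\|H\|_{HS}=\|\eta_H\|_2$. For compact $S\subseteq\mathbf R^2$, the operators with $\operatorname{supp}\eta_H\subseteq S$ form the *operator Paley-Wiener space* $OPW(S)$. An input $g$ *identifies* a class of operators if $H\mapsto Hg$ is injective on that class.

When $|S|<1$, the space $OPW(S)$ is identified by a delta train with periodic weights $c=(c_n)$ [5]. Each vanishing weight saves an impulse, so one would like the number $\|c\|_0$ of nonzero weights per period to be small. This leads to a question about finite Gabor systems.

### B. Gabor Matrices

Throughout, vectors of length $L$ are regarded as $L$-periodic sequences, and $\omega=e^{2\pi i/L}$.

**Definition 1.** The *Gabor matrix* $G(c)$ of a window $c$ of length $L$ has the $L^2$ columns
$$(\omega^{mr}c_{r-q})_{r=0}^{L-1},\qquad 0\le q,m<L.$$
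For a set $\Lambda$ of pairs $(q,m)$, let $G_\Lambda(c)$ be the submatrix formed by those columns, and let $\tau_q$ be the number of $m$ with $(q,m)\in\Lambda$. We identify $\mathbf C^N$ with the set of $c\in\mathbf C^L$ supported in $\{0,\dots,N-1\}$.

The main theorem of Pfander and Walnut on sparse windows is the following.

**Theorem 2.** [6, Theorem 9] Let $L$ be prime and $1\le N\le L$. The windows $c\in\mathbf C^N$ for which any $N$ columns of $G(c)$ are linearly independent form an open, dense subset of $\mathbf C^N$.

Their proof rests on the method of Lawrence, Pfander and Walnut [2]. A monomial in a suitable minor of $G_\Lambda(c)$ is selected recursively. An analysis of the terms that contribute to it shows that its coefficient is, up to a phase, a product of minors of the Fourier matrix. These minors are nonzero by Chebotarëv's theorem, which requires $L$ to be prime.

For $N=L$, Malikiosis [4] removed the primality assumption. He selects a different monomial, whose coefficient is a product of Vandermonde determinants. He then shows that it arises uniquely, using a cyclic normalization, a comparison of moments and the equality case of the rearrangement inequality. For $N<L$, the later account [7] retains the assumption that $L$ is prime.

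### C. Counting Roots

We argue with a vector that annihilates the columns. If $N$ columns are dependent, such a vector can be chosen with at most $N-1$ small entries. Counting the roots of a polynomial shows that the $\tau_q$ columns with time shift $q$ force $\tau_q$ entries to be small. Different shifts force different entries, which gives $N$ small entries and a contradiction. No rows or monomials have to be selected, no coefficient is computed, and no result of [2], [4] or [6] is used.

The test window $(s^{j^2})$ is a truncation of the one introduced by Malikiosis [4, Section 5]. Abreu, Balazs, Holighaus, Luef and Speckbacher [1] counted zeros of theta functions to show that periodized Gaussians, which have full support, generate full spark frames in odd dimensions. Our argument may be viewed as an algebraic counterpart of their count that survives truncation of the window. Step 2 below is the simplest case of the classical Newton polygon principle, and Step 3 uses the familiar exchange inequality for a quadratic cost.

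Section II contains the entire proof. Sections III and IV give refinements and the application.

## II. Independence of Gabor Columns

**Theorem 3.** Let $1\le N\le L$ be arbitrary integers. The windows $c\in\mathbf C^N$ for which any $N$ columns of $G(c)$ are linearly independent form an open, dense subset of $\mathbf C^N$.

*Proof:* Let $F=\mathbf C(s)$ be the field of rational functions. Write $\operatorname{ord}f$ for the order of vanishing of $f\in F$ at $s=0$, which is negative at a pole and infinite for $f=0$. Put
$$\gamma=(1,s,s^4,\dots,s^{(N-1)^2},0,\dots,0)\in F^L.$$
It suffices to show that $G_\Lambda(\gamma)$ has rank $N$ over $F$ whenever $|\Lambda|=N$. Indeed, some $N\times N$ minor of $G_\Lambda(c)$ is then a nonzero polynomial in $c_0,\dots,c_{N-1}$. The set where $G_\Lambda(c)$ has rank $N$ is therefore open and dense, and there are only finitely many $\Lambda$.

Suppose that the rank is less than $N$. Then the space $V=\{v\in F^L: v^{\mathsf T}G_\Lambda(\gamma)=0\}$ has dimension greater than $L-N$.

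*Step 1: A vector with few small entries.* Among the $v\in V$ with no pole at $0$, choose one for which $v(0)\in\mathbf C^L$ has the fewest zero entries. We claim that
$$E=\{r\in\mathbf Z: v_r(0)=0\}$$
has at most $N-1$ elements per period. Otherwise, requiring $w_r=0$ for all $r\notin E$ imposes at most $L-N$ linear conditions, and some nonzero $w\in V$ satisfies them. After dividing $w$ by an entry of least order, we may assume that $w$ has no pole at $0$ and $w(0)\ne0$. Then $(v+w)(0)$ has fewer zero entries than $v(0)$, contrary to the choice of $v$.

*Step 2: Counting roots.* For $q\in\mathbf Z$, let $I_q=\{q,\dots,q+N-1\}$ and
$$e_q(r)=\operatorname{ord}v_r+(r-q)^2,\qquad r\in I_q.$$
By Step 1, $I_q\not\subseteq E$, so the minimum of $e_q$ is finite. Let $a_q\le b_q$ be the first and last points where it is attained.

For $0\le q<L$, the condition $v\in V$ says that
$$P_q(z)=\sum_{r\in I_q}v_r\,s^{(r-q)^2}z^r$$
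vanishes at the $\tau_q$ distinct points $\omega^m$ with $(q,m)\in\Lambda$. The coefficient of $z^r$ has order $e_q(r)$. Divide $P_q$ by a coefficient of least order and set $s=0$. The result is $z^{a_q}$ times a complex polynomial of degree $b_q-a_q$, and it still vanishes at these points. Hence
$$\tau_q\le b_q-a_q.\tag{1}$$

*Step 3: The integer intervals $J_q=[a_q,b_q)$ lie in $E$ and are disjoint.* If some $r\in J_q$ were not in $E$, we would have
$$e_q(r)=(r-q)^2<(b_q-q)^2\le e_q(b_q),$$
although $b_q$ minimizes $e_q$. So $J_q\subseteq E$.

Next, $b_q\le a_{q+1}$. Otherwise $a=a_{q+1}$ and $b=b_q$ satisfy $q+1\le a<b\le q+N-1$. Both then lie in $I_q\cap I_{q+1}$, and minimality gives
$$0\le\big(e_q(a)-e_q(b)\big)+\big(e_{q+1}(b)-e_{q+1}(a)\big)=2(a-b)<0.\tag{2}$$
Since $v$ is periodic, we obtain
$$a_0\le b_0\le a_1\le b_1\le\dots\le b_{L-1}\le a_L=a_0+L.$$
Thus $J_0,\dots,J_{L-1}$ are disjoint subsets of one period of $E$. By (1) and Step 1,
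$$N=\sum_{q=0}^{L-1}\tau_q\le\sum_{q=0}^{L-1}|J_q|\le N-1,$$
a contradiction. ∎

Theorem 3 contains Theorem 2. Its case $N=L$ is the existence of full spark Gabor frames in every dimension [4].

## III. Explicit and Shorter Windows

### A. An Integer Window

The explicit full spark windows in [4, Corollary 5.2], also used in the recent paper [3], are $(\xi^{j^2})$ with $\xi$ transcendental or of high algebraic degree. The proof above allows $\xi=2$.

**Theorem 4.** Let $1\le N\le L$, and let $c_j=2^{j^2}$ for $0\le j<N$ and $c_j=0$ for $N\le j<L$. Then any $N$ columns of $G(c)$ are linearly independent.

*Proof:* Take $F=\mathbf Q(\omega)$ and $s=2$. We use the standard fact that the $2$-adic valuation of $\mathbf Q$ extends to a valuation $\operatorname{ord}$ of $F$, with $\operatorname{ord}2=1$. For $f$ in the ring $\mathcal O=\{\operatorname{ord}\ge0\}$, read $f(0)$ as the class of $f$ modulo the maximal ideal $\{\operatorname{ord}>0\}$.

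Steps 1–3 need only one change, because the classes of the $\omega^m$, though nonzero, may coincide. The normalized polynomial $P_q\in\mathcal O[z]$ is divisible by $\prod_{m:(q,m)\in\Lambda}(z-\omega^m)$. This divisor is monic, so the quotient lies in $\mathcal O[z]$. The reduction of the normalized $P_q$ therefore has at least $\tau_q$ nonzero roots counted with multiplicity, and (1) holds as before. Hence $G_\Lambda(c)$ has rank $N$ over $F$, and so over $\mathbf C$. ∎

### B. A Prescribed Set of Columns

For a particular $\Lambda$, a shorter window may suffice. The only obstruction is that some of the columns occupy too few rows.

**Theorem 5.** Let $1\le K\le L$ and put $I_q=\{q,\dots,q+K-1\}$. For a nonempty set $\Lambda$, the columns of $G_\Lambda(c)$ are linearly independent for some $c\in\mathbf C^K$ if and only if
$$\sum_{q\in Q}\tau_q\le\Big|\bigcup_{q\in Q}(I_q\bmod L)\Big|\quad\text{for all }Q\subseteq\{0,\dots,L-1\}.\tag{3}$$

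*Proof:* The columns with $q\in Q$ are supported in the union on the right, so (3) is necessary.

Conversely, (3) implies $N:=|\Lambda|\le L$. Repeat the proof of Theorem 3 with $\gamma=(1,s,\dots,s^{(K-1)^2},0,\dots,0)$ and the new intervals $I_q$. Step 1 is unchanged, but $v$ may now vanish identically on some $I_q$. Call such $q\in\mathbf Z$ *null*, and let $U\subseteq E$ be the union of their intervals.

For the other $q$, we obtain (1) and $J_q\subseteq E$ as before. These $J_q$ are pairwise disjoint, since (2) applies with any non-null $q'>q$ in place of $q+1$, the value being $2(q'-q)(a-b)$. They also miss $U$, because $v_{a_q}$ and $v_{b_q}$ are nonzero and there is no room for $K$ consecutive zeros between them.

Now count per period, using $J_{q+L}=J_q+L$. By (3), $U$ has at least $\sum_{q\text{ null}}\tau_q$ elements. By (1), the $J_q$ supply at least $\sum_{q\text{ not null}}\tau_q$ further elements of $E$. The total is at least $N$, contradicting Step 1. ∎

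**Remark.** Let $|\Lambda|=N\le L$, let $d$ be the number of nonzero $\tau_q$, and take $K=N-d+1$. For nonempty $Q\subseteq\operatorname{supp}\tau$, the left side of (3) is at most $\min(L,|Q|+K-1)$. The right side is at least this number, since a nonempty proper subset of $\mathbf Z/L\mathbf Z$ grows when it is united with its shift by $1$. So a window with at most $N-d+1$ nonzero entries suffices. This extends [6, Theorem 7(1)] from primes to all $L$.

## IV. Implications for Operator Sampling

The following class is taken from [6].

**Definition 6.** For $\Sigma>0$ and $0<\Delta\le1$, an operator $H\in OPW([-\Sigma,\Sigma]^2)$ belongs to $\mathcal H_\Sigma(\Delta)$ if $\operatorname{supp}\eta_H$ can be covered by at most $\Sigma$ Jordan regions of total area at most $\Delta-1/\Sigma$ and total boundary length at most $\Sigma$.

**Theorem 7.** Fix $\Sigma>0$ and $0<\Delta\le1$. For every sufficiently large integer $L$, the following hold with $g=\sum_nc_n\delta_{n/\sqrt L}$.

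(1) There are $c\in\mathbf C^L$ with $\|c\|_0/L\le\Delta$ and constants $A,B>0$ such that
$$A\|H\|_{HS}\le\|Hg\|_2\le B\|H\|_{HS}\quad\text{for all }H\in\mathcal H_\Sigma(\Delta).$$
In particular, $g$ identifies every space $OPW(S)$ contained in $\mathcal H_\Sigma(\Delta)$.

(2) If $\Delta\le1/2$, there is a $c\in\mathbf C^L$ with $\|c\|_0/L\le2\Delta$ such that $H\mapsto Hg$ is injective on all of $\mathcal H_\Sigma(\Delta)$.

*Proof:* The reduction to Gabor matrices is that of [5], [7], and we include it for completeness. Put $h=1/\sqrt L$. Let $\Gamma$ be the set of $(q,m)\in\mathbf Z^2$ for which the square $(qh,mh)+[0,h)^2$ meets $\operatorname{supp}\eta_H$. Once $2\Sigma+h\le\sqrt L$, the elements of $\Gamma$ are distinct modulo $L$ and so index distinct columns of $G(c)$.

For $H\in\mathcal H_\Sigma(\Delta)$, at most $(\Delta-1/\Sigma)L$ of these squares lie inside one of the Jordan regions, and each of the others meets a boundary. The boundaries can be cut into at most $\Sigma(\sqrt L+1)$ arcs of length at most $h$, and each arc meets at most four squares. Hence, for large $L$ independent of $H$,
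$$|\Gamma|\le(\Delta-1/\Sigma)L+4\Sigma(\sqrt L+1)\le\Delta L.$$

The response to $g$ is the locally finite sum
$$Hg(x)=\sum_nc_n\int\eta_H(x-nh,\nu)\,e^{2\pi i\nu nh}\,d\nu.$$
For $(t,\nu)\in[0,h)^2$, define $y(t,\nu)\in\mathbf C^\Gamma$ by
$$y_{q,m}(t,\nu)=\omega^{-mq}e^{-2\pi i\nu qh}\,\eta_H(t+qh,\nu+mh).$$
Let $0\le r<L$ and $k\in\mathbf Z$. Substituting $n=r+kL-q$ and cutting the integral into intervals of length $h$ gives, for almost every $t$,
$$Hg\big(t+(r+kL)h\big)=\int_0^h e^{2\pi i\nu k/h}\,e^{2\pi i\nu rh}\,\big[G_\Gamma(c)\,y(t,\nu)\big]_r\,d\nu.$$
Apply Parseval's identity in $k$, sum over $r$ and integrate over $t$ to obtain
$$\|Hg\|_2^2=h\iint_{[0,h)^2}\|G_\Gamma(c)\,y(t,\nu)\|^2\,d\nu\,dt.\tag{4}$$
Also $\iint_{[0,h)^2}\|y\|^2=\|H\|_{HS}^2$.

For part (1), take $c$ from Theorem 3 with $N=\lfloor\Delta L\rfloor$. Only finitely many matrices $G_\Gamma(c)$ occur and each is injective, so (4) gives the two bounds. For part (2), take $N=\lfloor2\Delta L\rfloor$ and apply (4) to $H_1-H_2$, whose spreading support meets at most $N$ squares. ∎

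**Remark.** Theorem 10 of [6] calls $\mathcal H_\Sigma(\Delta)$ identifiable with $\|c\|_0/L\le\Delta$, for $\Delta<1$ and large prime $L$. Its proof establishes that $Hg=0$ forces $H=0$, and part (1) contains this statement.

That theorem cannot be read as asserting injectivity on the whole nonlinear class. Take $\Sigma=10$ and $\Delta=0.9$. For large $L$, the rectangle $[0,1]\times[0,1.6]$ contains more than $L$ squares. Given any $c$, let $y$ be a constant nonzero null vector of the corresponding submatrix of $G(c)$. By (4), this defines an operator $H\ne0$ with $Hg=0$. Cutting the rectangle at $\nu=0.8$ writes $H=H_1-H_2$ with distinct $H_1,H_2\in\mathcal H_{10}(0.9)$ and $H_1g=H_2g$. For this reason the two notions are stated separately in Theorem 7.
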